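# Maneuvering without steering for a truck with multiple trailers.

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper asks which curves the tail of a road train can trace when the truck drives forward along a straight line, so that only the initial arrangement of the trailers carries information about the curve. We use the kinematic model with on-axle hitches and ignore collisions. Let $l_1,l_2,\ldots$ be the trailer lengths, counted from the tail, and let $A_n=\sum_{k\le n}l_k(l_1^2+\dots+l_k^2)^{-1/2}$.

For bounded lengths we prove that every continuous plane curve can be uniformly approximated in this way, without jackknifing, if and only if $\sum l_k=\infty$. In that case the worst error over curves of length $S$ lies between two absolute multiples of $S/A_n$ for all sufficiently large numbers $n$ of trailers. For identical trailers it has the order $n^{-1/2}$.

The upper bound is obtained by storing the curve as a small modulation of the spiral of Theodorus. The lower bound follows from an inequality valid for arbitrary lengths and steering: in a forward motion without jackknifing, the total turning of the tail exceeds that of the truck by at most $16A_n$. If the lengths are bounded, their sum diverges, and the hitches may rotate freely, then any continuous motion of a fixed number of rear trailers can also be approximated without steering.

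## 1. Introduction.

The truck with multiple trailers is one of the basic examples of nonholonomic control. It is controllable [2], and its singular configurations have been classified [3]. Two main methods are available for making it follow a desired path.

The first method is approximate and uses rapidly oscillating inputs [6]. The second is exact and computes the inputs from derivatives of the path of the tail [4]; see [5] for a recent algorithm suited to long trains. Gusev and Makarov [1] call a wheeled system *maneuverable* if a distinguished point can trace every sufficiently smooth non-stop plane trajectory. They prove that the tail of a road train has this property and stabilize the resulting motions. In both methods the desired path enters through the steering, and each additional trailer makes the steering problem harder.

This paper asks whether additional trailers can replace the steering. The question is suggested by the change of coordinates in [1], which identifies the orientations of a non-jackknifed train bijectively with the heading of the tail and its successive derivatives along the path. The paths produced by a straight-moving truck therefore play the role of Taylor polynomials. We seek the corresponding Weierstrass theorem and its rate of approximation.

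Linearization gives a hint. For distinct bounded lengths, the lateral displacement of the tail near a straight motion is a combination of the functions $e^{-t/l_k}$. By Müntz's theorem these combinations are dense on an interval exactly when $\sum l_k=\infty$ [7]. This does not settle the question, because Müntz approximation puts no bound on the coefficients, while the linearization requires small hitch angles.

We show that, for bounded lengths, the same criterion holds for the nonlinear system and for arbitrary plane curves. When the series diverges, the optimal error has the order $1/A_n$. Up to a bounded factor, $A_n$ is the angle through which the spiral of Theodorus [8] winds when it is built from the trailers.

The construction has two steps. First we show that a train coiled along this spiral, when pulled straight, passes a small modulation of the coil on to its rear end almost without distortion. Then we choose the modulation so that the tail makes small loops drifting along the desired curve.

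The lower bound rests on a new estimate of the total turning of the tail. The closest earlier results concern one pair of consecutive tracks. Levi and Tabachnikov [9] show that a front track oscillates more than the rear one, and Madsen and Markvorsen [10] bound the gain in length in terms of total curvature. Our proof combines localized forms of these two facts along the whole train.

Infinite trains are discussed from other points of view in [9, 11]. Our result also resembles Kempe's universality theorem [12]. There the linkage is designed for the curve, whereas here the lengths are prescribed in advance.

We note finally that, without jackknifing, only the position of the tail is approximated, and the last hitch angle is close to $\pi/2$. In Section 6 we approximate headings as well, at the price of allowing full rotation at the hitches.

## 2. Mathematical model of the system.

We identify the plane with $\mathbb C$ and fix positive numbers $l_1,l_2,\ldots$. The vehicle consists of a truck and $n$ trailers of lengths $l_1,\ldots,l_n$, numbered from the tail. Let $\chi_k$, $\psi_k$ and $v_k$ be the midpoint, heading and longitudinal velocity of the $k$th axle. Axle $n+1$ is the rear axle of the truck. The constraints are

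$$\dot\chi_k=v_ke^{i\psi_k},\qquad \chi_{k+1}=\chi_k+l_ke^{i\psi_k}.\tag{1}$$

In terms of the hitch angles $\alpha_k=\psi_{k+1}-\psi_k$ they give

$$v_k=v_{k+1}\cos\alpha_k,\qquad l_k\dot\psi_k=v_{k+1}\sin\alpha_k,\qquad k=1,\ldots,n.\tag{2}$$

A *motion* is a solution of (1), (2) with continuous $v_{n+1}>0$ and $\psi_{n+1}\in C^1$. The distinguished point is the tail $x=\chi_1$. As in [1], collisions are ignored. The system is triangular: no axle is influenced by the trailers behind it.

**Definition 1:** *A motion is called regular if $|\alpha_k|<\pi/2$ for all $k$ and $t$. It is called unsteered if $\psi_{n+1}$ is constant.*

In a regular motion all $v_k$ are positive. The curvature $\kappa_k=\dot\psi_k/v_k$ of the $k$th track equals $l_k^{-1}\tan\alpha_k$ for $k\le n$, and

$$\dot\alpha_k=v_{k+1}\bigl(\kappa_{k+1}-l_k^{-1}\sin\alpha_k\bigr).\tag{3}$$

In an unsteered motion the initial configuration determines all the tracks. The velocity of the truck affects only their parametrization.

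## 3. Formulation of the problem.

Fix a time interval $[0,T]$.

**Definition 2:** *The error of unsteered maneuvering is*

$$E_n(S)=\sup_{x^D}\ \inf\ \max_{0\le t\le T}|x(t)-x^D(t)|.$$

*The supremum is over continuous curves $x^D:[0,T]\to\mathbb C$ of length at most $S$. The infimum is over regular unsteered motions with $n$ trailers.*

Put $L_n=l_1+\dots+l_n$, and define $R_k$ and $a_k\in(0,\pi/2]$ by

$$R_1=0,\quad R_{k+1}^2=R_k^2+l_k^2,\quad \sin a_k=\frac{l_k}{R_{k+1}},\quad \cos a_k=\frac{R_k}{R_{k+1}}.\tag{4}$$

Then $A_n=\sum_{k=1}^n\sin a_k$. In the configuration $\alpha_k=a_k$ we have $|\chi_k-\chi_1|=R_k$, and the train forms a spiral of right triangles with common vertex $\chi_1$. For equal lengths this is the spiral of Theodorus.

Clearly $1\le A_n\le L_n/l_1$ and $A_n\ge L_n/R_{n+1}$. If all $l_k\le\lambda$, then $R_{n+1}^2\le\lambda L_n$, so

$$A_n\ge\sqrt{L_n/\lambda},\qquad R_{n+1}\le\lambda A_n.\tag{5}$$

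Thus, for bounded lengths, $A_n\to\infty$ if and only if $\sum l_k=\infty$.

## 4. Total turning of the tail.

The hitches can initially hold a total angle close to $n\pi/2$. The next theorem limits how much of it can reach the tail.

**Theorem 1:** *For arbitrary trailer lengths, every regular motion satisfies*

$$\int_0^T|\dot\psi_1|\,dt\le\int_0^T|\dot\psi_{n+1}|\,dt+16A_n.\tag{6}$$

**Remark 1:** For every sequence of lengths, (6) is sharp up to the constant. Define angles $\bar a_k$ by (4) with a small positive $R_1$, and start an unsteered motion with $v_{n+1}=1$ at $\alpha_k=\bar a_k$. By (3) and downward induction on $k$, each $\alpha_k$ stays in $[0,\bar a_k]$ and tends to zero. The turning of the tail therefore tends to $\sum\bar a_k$, which is arbitrarily close to $\sum a_k\ge A_n$.

**Proof.** Let $\Theta_k(t)=\int_t^T|\dot\psi_k|\,dt$. Since $\dot\psi_k$ has the sign of $\alpha_k$, we have $\frac d{dt}|\alpha_k|\le|\dot\psi_{k+1}|-|\dot\psi_k|$ almost everywhere. Integration gives

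$$\Theta_{k+1}(t)\ge\Theta_k(t)-|\alpha_k(t)|.\tag{7}$$

Fix $m$ with $2\le m\le n+1$ and put $u_0=\Theta_m(0)$. Define

$$w(u)=\begin{cases}0,&u\le u_0,\\ \tfrac12\bigl(1-\cos(u-u_0)\bigr),&u_0\le u\le u_0+\pi,\\ 1,&u\ge u_0+\pi.\end{cases}$$

This function is nondecreasing, its derivative is Lipschitz, and $w''+w\ge0$ almost everywhere. Hence, for $0\le\alpha\le\pi/2$,

$$w(u-\alpha)-w(u)\cos\alpha+w'(u)\sin\alpha=\int_0^\alpha\sin(\alpha-y)\,(w''+w)(u-y)\,dy\ge0.\tag{8}$$

For $u\ge u_0+3\pi/2$ the left side equals $1-\cos\alpha$. Set

$$J_k=\{t:\Theta_k(t)\ge u_0+3\pi/2\},\qquad X_k=\int_0^Tw(\Theta_k)v_k\,dt,\qquad Y_k=\int_{J_k}(v_{k+1}-v_k)\,dt\ge0.$$

Apply (8) with $u=\Theta_k$ and $\alpha=|\alpha_k|$, multiply by $v_{k+1}$, and integrate. By (2) and (7),

$$X_k+Y_k\le X_{k+1}+l_k\int_0^Tw'(\Theta_k)|\dot\psi_k|\,dt\le X_{k+1}+l_k.\tag{9}$$

Since $X_m=0$, it follows that $\sum_{k<m}Y_k\le L_{m-1}$ and $X_k+Y_k\le L_{m-1}$ for $k<m$. In particular,

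$$\int_{J_k}(v_{k+1}+v_k)\,dt\le2X_k+Y_k\le2L_{m-1}.$$

By (2), $l_k^2\dot\psi_k^2=(v_{k+1}-v_k)(v_{k+1}+v_k)$. The Cauchy–Schwarz inequality now gives $l_k^2\bigl(\int_{J_k}|\dot\psi_k|\,dt\bigr)^2\le2L_{m-1}Y_k$. The integral here is the positive part of $\Theta_k(0)-u_0-3\pi/2$. Summing, we obtain

$$\sum_{k<m}l_k^2\bigl(\Theta_k(0)-\Theta_m(0)-3\pi/2\bigr)_+^2\le2L_{m-1}^2.\tag{10}$$

Let $p$ be the largest index with $R_p\le R_m/2$. Then $1\le p<m$ and $\sum_{k\le p}l_k^2>R_m^2/4$. By (10), for some $k\le p$ the positive part is at most $\sqrt8\,L_{m-1}/R_m$. Since $L_{m-1}\ge R_m$ and $3\pi/2+\sqrt8<8$, this index satisfies

$$R_k\le R_m/2,\qquad \Theta_k(0)\le\Theta_m(0)+8L_{m-1}/R_m.\tag{11}$$

Start from $m_0=n+1$ and apply (11) repeatedly. This produces indices $m_0>m_1>\dots>m_\nu=1$ along which $R$ is at least halved at each step. Consequently

$$\Theta_1(0)-\Theta_{n+1}(0)\le8\sum_{k=1}^nl_k\sum_{j:\,m_j>k}\frac1{R_{m_j}}\le16\sum_{k=1}^n\frac{l_k}{R_{k+1}}=16A_n.\qquad\blacksquare$$

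## 5. Reproduction of trajectories.

In Subsections 5.1–5.4 we assume that $l_k\le\lambda$ and $\sum l_k=\infty$. Then $a_k\le a^*=\arctan(\lambda/l_1)<\pi/2$ for $k\ge2$. The motion is unsteered and $v_{n+1}=1$. We first study trailers $2,\ldots,n$ and attach the tail trailer in Subsection 5.4.

**5.1. Transformation of the kinematic model.** Let $\sigma=\sqrt5/2$. Denote by $\mathcal B$ the space of bounded real functions on $\mathbb R$ whose Fourier transform is supported in $[-\sigma,\sigma]$, with the uniform norm $\|\cdot\|$. This space is closed under differentiation, and the Duffin–Schaeffer inequality [13] states that

$$f'^2+\sigma^2f^2\le\sigma^2\|f\|^2,\qquad f\in\mathcal B.\tag{12}$$

For $k\ge2$ introduce the normalized curvature $Z_k=R_k\kappa_k$, so that $Z_{n+1}=0$. Put

$$b_k(Z)=\arctan(Z\tan a_k),\qquad s_k(Z)=\frac{\sin b_k(Z)}{\sin a_k},\qquad \omega_k=\frac{v_{k+1}}{R_{k+1}}.$$

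As long as the motion is regular, $\alpha_k=b_k(Z_k)$, and (2), (3) take the form

$$\dot\psi_k=\omega_ks_k(Z_k),\qquad b_k'(Z_k)\dot Z_k=\omega_k\bigl(Z_{k+1}-s_k(Z_k)\bigr).\tag{13}$$

The spiral corresponds to $Z_k=1$. We shall compare $Z_k$ with $1+\zeta_k(\psi_k)$, where $\zeta_2\in\mathcal B$ is given and

$$\zeta_{k+1}(\theta+a_k)=\cos^2a_k\,\zeta_k(\theta)+\sin a_k\cos a_k\,\zeta_k'(\theta).\tag{14}$$

All $\zeta_k$ belong to $\mathcal B$. By (12) and the Cauchy–Schwarz inequality,

$$\|\zeta_{k+1}\|\le\cos a_k\sqrt{1+\tfrac14\sin^2a_k}\;\|\zeta_k\|\le\cos^{3/4}a_k\,\|\zeta_k\|.\tag{15}$$

Define

$$N_k(Z,\theta)=1+\zeta_{k+1}\bigl(\theta+b_k(Z)\bigr)-s_k(Z)-s_k(Z)b_k'(Z)\zeta_k'(\theta).\tag{16}$$

By (13), the deviations $\tilde Z_k=Z_k-1-\zeta_k(\psi_k)$ satisfy the cascaded system

$$\omega_k^{-1}b_k'(Z_k)\,\dot{\tilde Z}_k=\tilde Z_{k+1}+N_k(Z_k,\psi_k),\qquad k=2,\ldots,n.\tag{17}$$

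**Proposition 1:** *There are constants $\delta\in(0,1/2]$, $C_0>0$ and $M>0$, depending only on $a^*$, with the following property. Let $k\ge2$, $\gamma_k=\cos^{9/4}a_k$, and $\|\zeta_k\|\le\mu$ with $0<\mu\le\delta$. Then, for all $\theta$ and $0\le Z\le1+2\delta$,*

$$|N_k(1+\zeta_k(\theta),\theta)|<C_0a_k^2\mu^2,\tag{18}$$

$$\partial_ZN_k(Z,\theta)\le-\gamma_k,\tag{19}$$

$$\gamma_k+s_k(Z)b_k'(Z)\ge e^{b_k(Z)}\cos^Ma_k.\tag{20}$$

Appendix A contains the proof.

**5.2. Unwinding of a modulated spiral.** Given $f\in\mathcal B$, take $\zeta_2=-f/l_1$. Define the initial headings recursively by

$$\psi_2(0)=0,\qquad \psi_{k+1}(0)=\psi_k(0)+b_k\bigl(1+\zeta_k(\psi_k(0))\bigr),\qquad k=2,\ldots,n.$$

Thus $\tilde Z_k(0)=0$ for $2\le k\le n$. Put $\theta^*=A_n/2$.

**Theorem 2:** *For every $B>0$ there is $C_B$ such that the following holds for all sufficiently large $n$ and all $f\in\mathcal B$ with $\|f\|\le B/A_n$.*

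- *The angles $\alpha_2,\ldots,\alpha_n$ remain in $(0,\pi/2)$, and $\psi_2$ increases beyond $\theta^*$.*
- *The radius of curvature $\rho_f$ of the second track, as a function of $\theta=\psi_2$, satisfies*

$$|\rho_f(\theta)-l_1-f(\theta)|\le C_BA_n^{-5/4},\qquad 0\le\theta\le\theta^*.\tag{21}$$

- *For fixed $n$, the map $f\mapsto\rho_f\in C[0,\theta^*]$ is continuous, and the derivatives $\rho_f'$ are uniformly bounded.*

**Proof.** Constants in this proof depend only on $B,l_1,\lambda$. Put $\eta=B/(l_1A_n)$ and $P_k=R_k/R_2$. By (15), $\|\zeta_k\|\le\mu_k:=\eta P_k^{-3/4}$.

Let $\Psi$ be the constant heading of the truck. Each $b_k$ is increasing and concave on $[0,\infty)$, with $b_k(0)=0$ and $b_k(1)=a_k$. Hence

$$\Psi\ge(1-\eta)\sum_{k=2}^na_k\ge(1-\eta)(A_n-1).$$

Define

$$\beta_{n+1}=0,\qquad \gamma_k\beta_k=\beta_{k+1}+C_0a_k^2\mu_k^2,\qquad p_k=2e^{-\Psi}(R_{n+1}/R_k)^M.$$

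The numbers $\beta_2,\ldots,\beta_n$ are positive and decreasing. We have $P_k=P_{k+1}\cos a_k$ and $a_k^2=O(1-\cos^{3/4}a_k)$. Together with (5), this gives

$$\beta_2=C_0\eta^2\sum_{k=2}^na_k^2P_k^{-3/2}P_{k+1}^{9/4}=O(\eta^2)\sum_{k=2}^n\bigl(P_{k+1}^{3/4}-P_k^{3/4}\bigr)=O(A_n^{-5/4}).$$

Take $n$ so large that $\eta,\beta_2\le\delta$. We prove by downward induction on $k$ that, for all $t\ge0$,

$$Z_k\ge0,\qquad -\beta_k-p_ke^{\psi_k}\le\tilde Z_k\le\beta_k,\tag{22}$$

with strict inequalities when $k\le n$.

For $k=n+1$ this holds because $Z_{n+1}=0$, $\tilde Z_{n+1}\in[-2,0]$ and $p_{n+1}e^\Psi=2$.

Let $k\le n$ and suppose that (22) holds for all larger indices. Then $\omega_k>0$ for all $t$. At $t=0$ the three inequalities for the index $k$ are strict. Up to the first instant at which one of them becomes an equality we have $0\le Z_k\le1+2\delta$, so (17) and Proposition 1 apply. We exclude each equality.

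The value $Z_k=0$ cannot be reached, because $b_k'\dot Z_k\ge-\omega_ks_k(Z_k)$ and $s_k(Z)\le Z/\cos a_k$.

If $\tilde Z_k=\beta_k$, then (17)–(19) give

$$\omega_k^{-1}b_k'\dot{\tilde Z}_k<\beta_{k+1}+C_0a_k^2\mu_k^2-\gamma_k\beta_k=0.$$

This is impossible at a first contact from below.

If $\tilde Z_k=-\beta_k-p_ke^{\psi_k}$, we use in addition $\psi_{k+1}=\psi_k+b_k$, $p_{k+1}=p_k\cos^Ma_k$, (13) and (20). They give

$$\omega_k^{-1}b_k'\frac d{dt}\bigl(\tilde Z_k+p_ke^{\psi_k}\bigr)>e^{\psi_k}\bigl[p_k(\gamma_k+s_kb_k')-p_{k+1}e^{b_k}\bigr]\ge0.$$

This is impossible at a first contact from above. Thus (22) holds, and $0<\alpha_k\le b_k(2)<\pi/2$.

By (5) and the bound on $\Psi$, we have $p_2e^{\theta^*}=O(A_n^Me^{-A_n/2})$. Therefore $\tilde Z_2=O(A_n^{-5/4})$ while $\psi_2\le\theta^*$. For large $n$, during that time $Z_2\ge1/2$ and $v_3\ge\prod_{k=3}^n\cos b_k(2)$. So $\dot\psi_2$ is bounded away from zero, and $\psi_2$ passes $\theta^*$. Moreover,

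$$\rho_f=\frac{l_1}{1+\zeta_2+\tilde Z_2}=l_1+f+O(A_n^{-5/4}),$$

which is (21).

The initial headings depend continuously on $f$. Since $\dot\psi_2>0$, so does $\rho_f$. Finally, (13) gives $dZ_2/d\theta=(Z_3-s_2)/(s_2b_2')$, which is bounded for $1/2\le Z_2\le2$ and $0\le Z_3\le2$. $\blacksquare$

**5.3. Choice of the modulation.** The error in (21) could accumulate over the long interval $[0,\theta^*]$. We prevent this by a fixed point argument.

Fix a real even Schwartz function $K$ whose Fourier transform equals $1$ on $[-1,1]$ and vanishes outside $[-\sigma,\sigma]$. Fix $S>0$ and put

$$C_1=6\pi+6\int|yK(y)|\,dy,\qquad \varepsilon=\frac S{\theta^*},\qquad r=C_1\varepsilon,\qquad d=\frac{8r^2}{l_1}.$$

The constant $C_1$ is absolute.

**Proposition 2:** *For all sufficiently large $n$ and every $\varepsilon$-Lipschitz function $c:[0,\infty)\to\mathbb C$, there is a modulation $f$ covered by Theorem 2 such that $\rho_f=l_1+d+h$ and*

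$$\Bigl|\int_0^\theta h(u)\,du\Bigr|\le r,\qquad \Bigl|c(0)+\int_0^\theta h(u)e^{iu}\,du-c(\theta)\Bigr|\le r,\qquad 0\le\theta\le\theta^*.\tag{23}$$

**Proof.** For $j\ge0$ let $\Delta_j=c(2\pi j+2\pi)-c(2\pi j)$. Define

$$h_0(u)=\pi^{-1}\operatorname{Re}(\Delta_je^{-iu}),\qquad 2\pi j\le u<2\pi j+2\pi,$$

and put $h_0=0$ for $u<0$. Then $|h_0|\le2\varepsilon$. Over the $j$th interval the integrals of $h_0$ and $h_0e^{iu}$ are $0$ and $\Delta_j$. Hence $h_0$ satisfies (23) with $6\pi\varepsilon$ in place of $r$.

Let $U$ be the closed ball of radius $\varepsilon$ in $C[0,\theta^*]$. Extend each $g\in U$ by zero, and set

$$f_g=d+K*(h_0-g),\qquad F(g)=(\rho_{f_g}-l_1-f_g)\big|_{[0,\theta^*]}.$$

We have $f_g\in\mathcal B$, and $\|f_g\|\le(1+3\|K\|_{L^1})\varepsilon$ for large $n$. So Theorem 2 applies with $B=2S(1+3\|K\|_{L^1})$.

By (21), $F$ maps $U$ into itself for large $n$. It is continuous, and its image is equicontinuous by (12) and the last assertion of Theorem 2. Schauder's theorem gives $g=F(g)$. For $f=f_g$ we then have

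$$h=h_0-(G-K*G),\qquad G=h_0-g,\qquad |G|\le3\varepsilon.$$

For $j=0,1$ the equality $\int K(y)e^{ijy}\,dy=1$ implies

$$\int_0^\theta(G-K*G)(u)e^{iju}\,du=\int K(y)e^{ijy}\Bigl(\int_0^\theta-\int_{-y}^{\theta-y}\Bigr)G(u)e^{iju}\,du\,dy.$$

The modulus of the right side is at most $6\varepsilon\int|yK(y)|\,dy$. This proves (23). $\blacksquare$

**5.4. Motion of the tail trailer.** The second axle now runs along circles of radius close to $l_1$ whose centers follow $c$. It remains to keep the tail near these centers without jackknifing.

**Proposition 3:** *For all sufficiently large $n$ and every $\varepsilon$-Lipschitz $c$, there is a regular unsteered motion, parametrized by $\theta=\psi_2\in[0,\theta^*]$, with $|x(\theta)-c(\theta)|\le9r$. The path of the tail has length at most $8C_1S$.*

**Proof.** Take the motion from Proposition 2 and write $\rho=\rho_f$. Then $\rho=l_1(1+o(1))$ as $n\to\infty$, uniformly in $c$ and $\theta$. Attach the tail trailer with $\alpha_1=\pi/2-\varphi$ and $l_1\varphi(0)=4r$.

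Since $\psi_1=\theta-\pi/2+\varphi$, equation (2) becomes $l_1\varphi'=\rho\cos\varphi-l_1$. The function $\xi=l_1\varphi-\int_0^\theta h$ therefore satisfies

$$\xi'=\frac{(4r)^2}{2l_1}-\rho(1-\cos\varphi),\qquad \xi(0)=4r.$$

If $\xi=2r$, then $r\le l_1\varphi\le3r$ by (23), so $\xi'>0$ for large $n$. If $\xi=6r$, then $5r\le l_1\varphi\le7r$, so $\xi'<0$. Thus $\xi$ stays in $[2r,6r]$, and

$$r\le l_1\varphi\le7r.$$

In particular $0<\alpha_1<\pi/2$, and the motion is regular.

Place the train so that $\chi_2(0)=c(0)-i(l_1+d)$. Integrating $\chi_2'=\rho e^{i\theta}$ and using (1), we find

$$x(\theta)=c(0)+\int_0^\theta h(u)e^{iu}\,du-ide^{i\theta}+il_1e^{i\theta}(e^{i\varphi}-1).$$

Hence $|x-c|\le r+d+7r\le9r$ for large $n$. The length of the path is $\int_0^{\theta^*}\rho\sin\varphi\,d\theta\le8r\theta^*=8C_1S$. $\blacksquare$

**5.5. Main result.**

**Theorem 3:** *There is an absolute constant $C$ for which the following statements hold.*

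**A.** *For arbitrary lengths, all $n$ and all $S>0$,*

$$E_n(S)\ge\frac S{20\pi A_n}.$$

**B.** *Let the lengths be bounded and $\sum l_k=\infty$. Then, for every $S>0$ and all sufficiently large $n$,*

$$E_n(S)\le\frac{CS}{A_n}.$$

*This accuracy is attained by motions whose tail path has length at most $CS$.*

**C.** *Let the lengths be bounded. The tail trajectories of regular unsteered motions, with all $n$ allowed, are dense in $C([0,T],\mathbb C)$ if and only if $\sum l_k=\infty$.*

**Remark 2:** For identical trailers $A_n\sim2\sqrt n$, so the optimal error has the order $S/\sqrt n$ as $n\to\infty$, whatever their common length. More generally, for $l_k=k^{-p}$ the order of $E_n(S)/S$ is as follows.

| $p$ | $0\le p<\frac12$ | $\frac12$ | $\frac12<p<1$ | $1$ |
|---|---|---|---|---|
| Order | $n^{-1/2}$ | $(n^{-1}\log n)^{1/2}$ | $n^{p-1}$ | $1/\log n$ |

For $p>1$ the error does not tend to zero.

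**Proof.** A. Let $m=\lceil8A_n\rceil$. Let $x^D$ make $m+1$ half-turns along a circle of diameter $D=2S/(\pi(m+1))$. Suppose that a regular unsteered motion has error at most $D/4$.

The positions of the tail at the initial instant and at the ends of the half-turns form an inscribed polygon with $m+1$ sides. Each side makes an angle of at most $\pi/6$ with the corresponding oriented diameter, and these diameters alternate in direction. So all $m$ exterior angles are at least $2\pi/3$.

The total curvature of an arc is at least that of any inscribed polygon (Milnor's theorem; see [14]). Thus $\int|\dot\psi_1|\,dt\ge2\pi m/3>16A_n$, contrary to Theorem 1. Since $m+1\le10A_n$, we obtain $E_n(S)\ge D/4\ge S/(20\pi A_n)$.

B. Let $\varepsilon\vartheta(t)$ be the length of $x^D$ on $[0,t]$. Then $\vartheta:[0,T]\to[0,\theta^*]$ is continuous and nondecreasing, and $x^D=c\circ\vartheta$ for an $\varepsilon$-Lipschitz function $c$.

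Take the motion from Proposition 3. Choose a smooth $\bar\vartheta:[0,T]\to[0,\theta^*]$ with positive derivative and $|\bar\vartheta-\vartheta|\le1$. Reparametrize the motion so that $\psi_2(t)=\bar\vartheta(t)$. It remains regular and unsteered, and its error is at most $9r+\varepsilon\le20C_1S/A_n$. We may take $C=20C_1$.

C. If the series diverges, density follows from B and (5), since polygonal curves are dense. If it converges, $A_n$ is bounded. The circle from part A with $m=\lceil8\sup_nA_n\rceil$ then stays at distance at least $D/4$ from the tail trajectories for every $n$. $\blacksquare$

## 6. Reproduction of motions of several trailers.

Equations (1), (2) make sense for all hitch angles, and in this section we allow the hitches to rotate freely. The configuration of the $m$ rear trailers is

$$q=(\chi_{m+1},\psi_1,\ldots,\psi_m)\in\mathcal Q_m=\mathbb C\times(\mathbb R/2\pi\mathbb Z)^m.$$

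We give $\mathcal Q_m$ the product metric.

**Theorem 4:** *Let the lengths be bounded and $\sum l_k=\infty$. Let $q^D:[0,T]\to\mathcal Q_m$ be continuous and $\epsilon>0$. For all sufficiently large $n$ there is an unsteered motion, not necessarily regular, such that $q(0)=q^D(0)$ and $\operatorname{dist}(q(t),q^D(t))<\epsilon$ on $[0,T]$.*

**Remark 3:** The path $q^D$ need not satisfy the rolling constraints. In the motion constructed below, the hitches with $k>m$ stay in $(0,\pi/2)$, while the $m$th hitch makes full revolutions. We do not know whether the position and heading of the tail along every smooth non-stop curve can be approximated by regular unsteered motions.

**Proof.** By (1), (2), the rear trailers obey an equation $\dot q=G_m(q)\dot\chi_{m+1}$. Here $G_m(q)$ is a real linear map, and $G_m$ is bounded together with its derivatives.

This system is bracket generating [2], as the following induction shows for arbitrary lengths. Start with $\mathcal Q_0=\mathbb C$ and $G_0=\mathrm{id}$. In the coordinates $(q',\psi_m)$ with $q'\in\mathcal Q_{m-1}$, the admissible velocities are spanned by $\partial/\partial\psi_m$ and $G_{m-1}(q')e^{i\psi_m}$. Their bracket is $G_{m-1}(q')(ie^{i\psi_m})$. These three fields span $\partial/\partial\psi_m$ together with all admissible velocities on $\mathcal Q_{m-1}$, which completes the induction.

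Apply the Chow–Rashevskii theorem in small balls along $q^D$. It gives a piecewise smooth solution $\bar q$ within $\epsilon/2$ of $q^D$, with $\bar q(0)=q^D(0)$. Let $\bar z$ be its component $\chi_{m+1}$.

Now apply Theorem 3B to the lengths $l_{m+1},l_{m+2},\ldots$ and the curve $\bar z$. We obtain unsteered motions in which axle $m+1$ follows curves $z_n$ of uniformly bounded length, with $z_n\to\bar z$ uniformly. After translations that tend to zero, we may assume $z_n(0)=\bar z(0)$.

Attach the rear trailers in the configuration $q^D(0)$. With the angles lifted to $\mathbb R$, their trajectory $q_n$ satisfies

$$q_n(t)-\bar q(t)=\int_0^t\bigl(G_m(q_n)-G_m(\bar q)\bigr)\dot z_n\,dt+\int_0^tG_m(\bar q)(\dot z_n-\dot{\bar z})\,dt.$$

Integration by parts shows that the last term tends to zero uniformly. Since $\int_0^T|\dot z_n|\,dt$ is bounded, Gronwall's inequality gives $q_n\to\bar q$ uniformly. $\blacksquare$

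It follows that one infinite arrangement of trailers can serve for all curves, in analogy with Fekete's universal power series (see [15]). Put the tail at the origin and prescribe all the initial headings $\psi_1,\psi_2,\ldots$. For each $n$, keep the $n$ rear trailers and drive the truck straight in the direction $\psi_{n+1}$. Only $n$ and the positive velocity of the truck remain to be chosen.

**Proposition 4:** *Let the lengths be bounded, let $\sum l_k=\infty$, and let the hitches rotate freely. For a dense $G_\delta$ set of sequences in $(\mathbb R/2\pi\mathbb Z)^{\mathbb N}$, the resulting tail trajectories are dense among the continuous curves $x^D$ with $x^D(0)=0$.*

**Proof.** Fix $x^D$ and $\epsilon$. The sequences for which some $n$ and some velocity give an error below $\epsilon$ form an open set, by continuous dependence on initial data. This set is also dense. Indeed, given $\psi_1,\ldots,\psi_m$, apply Theorem 4 to the path that translates this configuration of $m$ trailers along $x^D$. It remains to take a countable dense family of curves and $\epsilon=1,1/2,1/3,\ldots$, and to apply Baire's theorem. $\blacksquare$

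## Appendix A. Proof of Proposition 1.

We omit the index $k$, write $\hat\zeta=\zeta_{k+1}$, and fix $\theta$. All $O$-estimates are uniform for $0<a\le a^*$ and $0\le Z\le2$.

Put $W=\cos^2a+Z^2\sin^2a$. Direct calculation gives

$$s=ZW^{-1/2},\qquad s'=W^{-3/2}\cos^2a,\qquad b'=W^{-1}\sin a\cos a.$$

Here $W\ge\cos^2a^*$, $W=1+O(a^2)$ and $W'=O(a^2)$. Hence

$$b'=a+O(a^3),\qquad (sb')'=a+O(a^3),\qquad s''=O(a^2).\tag{24}$$

By (12) and (15), the first two derivatives of $\zeta$ and $\hat\zeta$ are $O(\mu)$. Differentiating (14) and using $b-a=O(a)$, we obtain

$$\hat\zeta'(\theta+b)-\zeta'(\theta)=O(a\mu).$$

Therefore

$$\partial_ZN=-s'+b'\hat\zeta'(\theta+b)-(sb')'\zeta'(\theta)=-s'+O(a^2\mu).\tag{25}$$

At $Z=1$ we have $b=a$, $s=1$, $s'=\cos^2a$ and $b'=\sin a\cos a$. So (14) gives $N(1,\theta)=\cos^2a\,\zeta(\theta)$. Integrating (25) from $1$ to $1+\zeta(\theta)$ and using $s''=O(a^2)$, we find $N(1+\zeta(\theta),\theta)=O(a^2\mu^2)$. This proves (18).

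The function $s'$ decreases on $[0,\infty)$. Thus, for $Z\le1+2\delta$, (25) gives

$$-\partial_ZN\ge\cos^2a-O(a^2\delta).$$

The ratio $(\cos^2a-\cos^{9/4}a)/a^2$ has a positive lower bound on $(0,a^*]$. Hence (19) holds for sufficiently small $\delta$.

Finally, (24) shows that both $b$ and $sb'$ equal $aZ+O(a^3)$. Consequently

$$(\gamma+sb')e^{-b}=1+O(a^2).$$

This expression is also at least $e^{-\pi/2}\cos^{9/4}a^*$, so its logarithm is at least $-Ma^2/2$ for some $M$. Since $\log\cos a\le-a^2/2$, we obtain (20). $\blacksquare$
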